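# A SUBGRADIENT ALGORITHM WITH SPACE DILATION: CONVERGENCE WITHOUT STRICT CONVEXITY AND A REGULARITY THRESHOLD OF SHARP ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study Shor's r-algorithm with the Wolfe-type step rule of Pham Trong Quat. The algorithm is shown to minimize every finite convex function on $\mathbb R^n$ with bounded level sets, provided that at each nonoptimal point the ratio of any two parallel subgradients is less than an explicit number $\kappa_n>1$. Neither strict convexity nor piecewise smoothness is needed. For fixed parameters of the algorithm, $\kappa_n-1$ is of order $n^{-1/2}$. A maximum of two strongly convex $C^1$ functions shows that this order cannot be improved.*

## 1. INTRODUCTION

We consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is a real-valued convex function. The minimax problem is the case

$$f(x)=\max_{1\le i\le m}f_i(x). \tag{2}$$

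We write $f^*=\inf f$ and $X=\{x: f(x)\le f(x_1)\}$, where $x_1$ is the starting point.

Shor's r-algorithm [7] changes the metric at each iteration by means of the operator

$$R_\beta(S)=I+(\beta-1)SS^T,\qquad |S|=1,\quad 0<\beta<1,$$

with $S$ directed along the difference of two successive transformed subgradients. Shor's convergence theory concerns piecewise smooth functions and assumes that $|x_{k+1}-x_k|\to0$. Quat [6] chose the step length by two tests going back to Wolfe [9], with parameters $0<m_2<m_1<1/2$. His main result [6, Theorem 2] states that the iterates converge to the solution if $f$ is coercive, has the form (2) with strictly convex $C^1$ pieces, and satisfies

$$0\notin\operatorname{aff}\partial f(x)\quad\text{for every nonoptimal }x\in X. \tag{3}$$

Strict convexity is used there to show that the steps tend to zero, so that Shor's theory applies.

Among later works, Stetsyuk [8] showed that the version with exact line search can be trapped at a nonoptimal point of a piecewise linear function. Guo and Lewis [4] observed cycling of the update numerically. Burke, Lewis and Overton [2] proved linear convergence for quadratics in two variables. Krutikov et al. [5] analysed a different metric update in terms of parameters of the subgradient set. Xie [10] found that points with $0\in\operatorname{aff}\partial f(x)$ also govern the behaviour of the BFGS method on maxima of smooth functions in the plane.

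We leave the algorithm of [6] unchanged and ask what its convergence requires. For a nonoptimal point $x$ let

$$\kappa(x)=\max\{\lambda\ge1:\ g\in\partial f(x)\text{ and }\lambda g\in\partial f(x)\text{ for some }g\}.$$

Condition (3) says exactly that $\kappa(x)=1$ (Lemma 2). Put

$$\alpha=\frac1\beta,\qquad \theta=1-2m_1,\qquad \omega_n=\sqrt{\frac{\alpha^{2/n}-1}{\alpha^2-1}},\qquad \kappa_n=\frac{1+\omega_n}{1-\theta\omega_n}.$$

For fixed parameters, $\kappa_n-1$ is of order $n^{-1/2}$. We replace (3) by the weaker condition

$$\kappa(x)<\kappa_n\quad\text{for every nonoptimal }x\in X, \tag{4}$$

and prove the following.

a) If $f$ is any convex function for which $X$ is bounded and (4) holds, then $f(x_k)\to f^*$ (Theorem 2). For piecewise linear $f$, boundedness is not needed (Corollary 1).

b) For large $n$, the number $\kappa_n$ cannot be replaced by $1+Cn^{-1/2}$, where $C$ depends only on the parameters. This is so even for two strongly convex $C^1$ pieces (Theorem 3). We do not determine the best constant $C$.

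c) The number of iterations admits an explicit bound (Theorem 1). For coercive semialgebraic convex $f$, it gives convergence at a polynomial rate from all starting points near the solution set, with no regularity assumption (Corollary 2). Under the assumptions of a), it gives the rate $O(k^{-1}\ln^2k)$ for minimax problems whose convex pieces have locally Lipschitz gradients and whose minimizers are nondegenerate (Corollary 3).

The idea of comparing the change of volume with the change of the metric in one direction is Shor's. Moreover, $\kappa(x)-1$ equals the relative width of $\partial f(x)$ in the sense of [7, Theorem 3.11], and $\omega_n$ is the limiting value of the constant in that theorem. Thus, for piecewise smooth functions and vanishing steps, the smaller threshold $1+\omega_n$ is implicit in his work. The main new ingredients here are Lemma 3, which needs no control of $|x_{k+1}-x_k|$, and the construction behind b).

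Section 2 recalls the algorithm. Section 3 contains the convergence results, and Section 4 the example.

## 2. ALGORITHM

The parameters satisfy $0<m_2<m_1<1/2$ and $0<\beta<1$. We are given a point $x_1$, a subgradient $g_1\in\partial f(x_1)$ and a nonsingular matrix $B_1$. Iteration $k$ is as follows.

**Step 1:** If $g_k=0$, stop; $x_k$ solves (1). Otherwise put $H_k=B_kB_k^T$ and $d_k=H_kg_k$.

**Step 2:** Choose $t_k\ge0$, $x_{k+1}=x_k-t_kd_k$ and $g_{k+1}\in\partial f(x_{k+1})$ so that

$$f(x_{k+1})\le f(x_k)-m_2t_k(g_k,d_k), \tag{5}$$

$$(g_{k+1},d_k)\le m_1(g_k,d_k). \tag{6}$$

**Step 3:** Put $y_k=g_{k+1}-g_k$ and $B_{k+1}=B_kR_\beta\big(B_k^Ty_k/|B_k^Ty_k|\big)$.

By (6), $y_k\neq0$. Any sequence obeying these rules is called a *run*. In [6], $g_k$ is the gradient of an active piece and $B_1=R_\beta(g_1/|g_1|)$. Since we allow any $B_1$, a tail of a run is again a run.

**Remark 1.** If $f$ is bounded below, Step 2 can be carried out as in [6]. When $f'(x_k;-d_k)\ge-m_1(g_k,d_k)$, take $t_k=0$ and let $g_{k+1}$ minimize $(g,d_k)$ over $\partial f(x_k)$. Otherwise, by continuity, some $t_k>0$ satisfies (5) and

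$$f(x_{k+1})\ge f(x_k)-m_1t_k(g_k,d_k). \tag{7}$$

The subgradient inequality then gives (6) for every $g_{k+1}\in\partial f(x_{k+1})$.

We use the notation

$$W_k=H_k^{-1},\qquad (u,v)_k=(u,H_kv),\qquad |u|_k=(u,u)_k^{1/2},\qquad \ell_k=|y_k|_k,$$

and $\|\cdot\|$ denotes the spectral norm.

**Lemma 1.** i) *We have*

$$H_{k+1}=H_k-(1-\beta^2)\frac{H_ky_ky_k^TH_k}{\ell_k^2},\qquad W_{k+1}=W_k+(\alpha^2-1)\frac{y_ky_k^T}{\ell_k^2}. \tag{8}$$

*Consequently $\beta|u|_k\le|u|_{k+1}\le|u|_k$ for all $u$, $\|W_{k+1}\|\le\alpha^2\|W_k\|$, and $\det W_{k+1}=\alpha^2\det W_k$.*

ii) *We have $|g_{k+1}+\theta g_k|_k\le\ell_k$, $\ |g_{k+1}|_k\le\ell_k$ and $|g_k|_k\le2\ell_k$.*

*Proof.* Part i) follows from $R_\beta(S)^2=I-(1-\beta^2)SS^T$ and $R_\beta(S)^{-2}=I+(\alpha^2-1)SS^T$. It uses only $y_k\ne0$. For ii), condition (6) gives

$$\begin{aligned}
\ell_k^2-|g_{k+1}+\theta g_k|_k^2&=2(1+\theta)\big(m_1|g_k|_k^2-(g_{k+1},g_k)_k\big)\ge0,\\
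\ell_k^2-|g_{k+1}|_k^2&=|g_k|_k^2-2(g_{k+1},g_k)_k\ge0,\\
\ell_k|g_k|_k&\ge-(y_k,g_k)_k\ge(1-m_1)|g_k|_k^2 .
\end{aligned}$$

These are the three assertions. ∎

## 3. CONVERGENCE

Let $M\ge1$ and $\tau>0$. We call $z$ an *$(M,\tau)$-direction at $x$* if

$$f(x-\tau z)\le f(x)-\tau,\qquad f(x+\tau z)\le f(x)+M\tau. \tag{9}$$

In that case $1\le(g,z)\le M$ for all $g\in\partial f(x)$. By convexity, (9) remains true when $M$ is increased or $\tau$ is decreased.

**Lemma 2.** *Let $x$ be nonoptimal.*

i) *$\kappa(x)=1$ if and only if $0\notin\operatorname{aff}\partial f(x)$.*

ii) *If $M>\kappa(x)$, there are $z$ and $\tau>0$ such that $z$ is an $(M,\tau)$-direction at every point of a neighbourhood of $x$.*

*Proof.* i) If $g$ and $\lambda g$ lie in $\partial f(x)$ and $\lambda>1$, the line through them contains $0$. Conversely, let $0\in\operatorname{aff}\partial f(x)$ and let $g$ be a relative interior point of $\partial f(x)$. Then $\lambda g\in\partial f(x)$ for all $\lambda$ near $1$.

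ii) The compact convex sets $\partial f(x)$ and $M\partial f(x)$ are disjoint. Hence there is $z$ such that the minimum $a$ and the maximum $b$ of $(g,z)$ over $\partial f(x)$ satisfy $b<Ma$. Since $a\le b$ and $M>1$, we have $a>0$. Rescale $z$ so that $b/M<1<a$. Then $f'(x;-z)<-1$ and $f'(x;z)<M$. So both inequalities (9) hold strictly for some $\tau>0$, and by continuity they hold near $x$. ∎

For the next two statements, fix $M\in[1,\kappa_n)$ and an integer $N\ge1$. The number $\omega=(M-1)/(1+\theta M)$ satisfies $\omega<\omega_n\le1$. Choose $\nu>0$ with $\omega^2+\nu^2<\omega_n^2$, and put

$$\rho=1+(\alpha^2-1)(\omega^2+\nu^2),\qquad \gamma=\frac{m_2\nu}{12}\,\rho^{-N/2}.$$

Note that $\rho<\alpha^{2/n}$.

**Lemma 3.** *Let $s\le r\le s+N$ and $g_r\ne0$. Assume that $z$ is an $(M,\tau)$-direction at $x_r$ and that $f(x_s)-f(x_r)\le\gamma\tau$. Then $\mu=\min_{s\le i\le r}|g_i|_i$ satisfies*

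$$\mu^{-2}\le4\rho^{\,r-s}(z,W_sz).$$

*Proof.* For $s\le i\le r$ let

$$E_i=f(x_r)-f(x_i)-(g_i,x_r-x_i)\ge0$$

be the linearization error of $g_i$ at the last point $x_r$. We have $f(x_r)\le f(x_i)$, and $|g_i|_j\le|g_i|_i$ for $j\ge i$. Together with (5) this gives

$$E_i\le\sum_{j=i}^{r-1}t_j(g_i,g_j)_j\le\frac{|g_i|_i}{\mu}\sum_{j=i}^{r-1}t_j|g_j|_j^2\le\chi\tau|g_i|_i,\qquad\text{where }\ \chi=\frac{\gamma}{m_2\mu}.$$

Put $a_i=(g_i,z)$. The subgradient inequality gives $f(x_r\pm\tau z)\ge f(x_r)-E_i\pm\tau a_i$. By (9), $1-E_i/\tau\le a_i\le M+E_i/\tau$. Thus there is $\bar a_i\in[1,M]$ with

$$|a_i-\bar a_i|\le\chi|g_i|_i. \tag{10}$$

For all $a,b\in[1,M]$ we have

$$|b-a|\le\omega(b+\theta a). \tag{11}$$

Indeed, if $\lambda\in[1,M]$ is the ratio of the larger number to the smaller, then $|b-a|/(b+\theta a)\le(\lambda-1)/(1+\theta\lambda)\le\omega$.

Let $\zeta_i=(z,W_iz)^{1/2}$, so that $(u,z)\le\zeta_i|u|_i$ for all $u$. Let $s\le i<r$. By Lemma 1, the errors (10) for $i$ and $i+1$ add up to at most $3\chi\ell_i$. Hence (11) and Lemma 1 ii) yield

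$$|(y_i,z)|\le\omega\,(g_{i+1}+\theta g_i,z)+3(1+\omega)\chi\ell_i\le(\omega\zeta_i+6\chi)\ell_i .$$

Set $\Phi_i=\zeta_i^2+(6\chi/\nu)^2$. By (8) and the Cauchy–Schwarz inequality,

$$\Phi_{i+1}\le\Phi_i+(\alpha^2-1)(\omega\zeta_i+6\chi)^2\le\rho\,\Phi_i .$$

Now take $i\in[s,r]$ with $|g_i|_i=\mu$. By (10), $1\le\bar a_i\le(\zeta_i+\chi)\mu$. Since $\nu\le1$ and $(6\chi/\nu)^2=\rho^{-N}/(4\mu^2)$, we obtain

$$\mu^{-2}\le2\Phi_i\le2\rho^{\,r-s}\Phi_s\le2\rho^{\,r-s}\zeta_s^2+\tfrac12\mu^{-2}.$$

The assertion follows. ∎

**Theorem 1.** *Let $f$ be convex and suppose that $k$ iterations have been completed. Assume that:*

a) *$|g_i|\le G$ for $i\le k$;*

b) *the values $f(x_1),\dots,f(x_k)$ are covered by $J$ intervals, the $j$-th of length at most $\gamma\tau_j$, and each $x_i$, $i\le k$, whose value lies in the $j$-th interval has an $(M,\tau_j)$-direction of norm at most $Z$;*

c) *$(\alpha^{2/n}/\rho)^N\ge P^2$, where $P=16\alpha^4NG^2Z^2$.*

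*Then*

$$k\le N\,(J+\ln\operatorname{cond}H_1),\qquad\text{where }\operatorname{cond}H_1=\|H_1\|\,\|W_1\|.$$

For given $M,\nu,G,Z$, condition c) holds for all large $N$.

*Proof.* The values $f(x_i)$ do not increase. Therefore $\{1,\dots,k\}$ splits into at most $J$ groups of consecutive indices, each having its values in one of the intervals. Cutting these groups further, we get at most $J+k/N$ blocks of at most $N$ indices each.

Consider a block $\{s,\dots,r\}$, and let $z$ be the direction at $x_r$ given by b). Note that $GZ\ge(g_r,z)\ge1$, so $P\ge16$. Lemma 3 applies to the block. For $s\le i<r$ we have $|y_i|\le2G$ and $\ell_i\ge|g_{i+1}|_{i+1}\ge\mu$. Hence, by (8),

$$\|W_r\|\le\|W_s\|+4(\alpha^2-1)NG^2\mu^{-2}\le16\alpha^2NG^2Z^2\rho^{\,r-s}\|W_s\|.$$

It follows that $\|W_{r+1}\|\le P\rho^{\,r-s}\|W_s\|$. Multiplying over the blocks gives

$$\|W_{k+1}\|\le P^{J+k/N}\rho^k\|W_1\|.$$

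On the other hand, $\|W_{k+1}\|\ge(\det W_{k+1})^{1/n}\ge\alpha^{2k/n}/\|H_1\|$. With c), these two estimates give $P^{2k/N}\le P^{J+k/N}\operatorname{cond}H_1$. Taking logarithms and using $\ln P\ge1$ finishes the proof. ∎

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and let $\{x_k\}$ be a bounded infinite run. Then either $f(x_k)\to f^*$, or $\{x_k\}$ has a nonoptimal cluster point $\bar x$ with $\kappa(\bar x)\ge\kappa_n$.*

*In particular, assume that $X$ is bounded and (4) holds. Then for every infinite run, $f(x_k)\to f^*$ and the distance from $x_k$ to the solution set tends to zero. If the solution is unique, $\{x_k\}$ converges to it.*

*Proof.* Let $f_\infty=\lim f(x_k)$ and let $\Omega$ be the compact set of cluster points, so that $f=f_\infty$ on $\Omega$. Suppose that $f_\infty>f^*$ and that $\kappa<\kappa_n$ on $\Omega$.

For each $x\in\Omega$, apply Lemma 2 ii) with a number between $\kappa(x)$ and $\kappa_n$. Finitely many of the resulting open neighbourhoods cover $\Omega$, and their union contains all but finitely many iterates. Hence there are $M<\kappa_n$, $\tau>0$ and $Z$ such that, for all large $k$, the point $x_k$ has an $(M,\tau)$-direction of norm at most $Z$. Since the run is bounded, $|g_k|\le G$ for some $G$.

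Choose $\nu$ as above, and then $N$ satisfying c). For all large $k$, $f(x_k)$ lies in $[f_\infty,f_\infty+\gamma\tau]$. Theorem 1 with $J=1$ now bounds the length of a tail of the run, which is impossible. This proves the first assertion. The second follows because the run stays in the compact set $X$. ∎

By Lemma 2 i), Theorem 2 contains [6, Theorem 2]. For an example outside (3), let $q$ be a differentiable coercive convex function with $\min q<0\le q(x_1)$, and let $1<\lambda<\kappa_n$. Then $\max\{q,\lambda q\}$ satisfies (4), but violates (3) on the whole surface $q=0$.

**Remark 2.** Test (5) cannot be replaced in Theorem 2 by the requirement that $x_{k+1}$ minimize $f$ on the search ray. For $f(u,v)=\max\{|u|,|v|\}$ we have $\kappa=1$ off the origin. Take $H_1=I$, $x_k=((-1)^k,1)$ and $g_k=((-1)^k,0)$. All $H_k$ are diagonal, each $x_{k+1}$ minimizes $f$ on its ray, and (6) holds. Yet $f(x_k)=1$ for all $k$.

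**Corollary 1.** *Let $f$ have the form (2) with affine $f_i$, and let (4) hold. Then $f(x_k)\to f^*$ for every infinite run. Here $X$ may be unbounded and $f^*$ may be $-\infty$.*

*Proof.* Suppose that $f(x_k)\downarrow c>f^*$. For a nonempty set $K$ of indices, the piecewise linear convex function

$$\phi_K(x)=\max\big\{f(x)-c,\ \max_{i\in K}(c-f_i(x))\big\}$$

is nonnegative, so it attains its minimum. If this minimum is zero, all the pieces in $K$ are active at some point of level $c$. Lemma 2 then gives $z_K$ with $1\le(f_i',z_K)\le M$ for $i\in K$. One number $M<\kappa_n$ serves for all such $K$.

Let $\varepsilon>0$ be less than every positive minimum of a function $\phi_K$. Given $x$ with $c\le f(x)\le c+\varepsilon$, put $K=\{i:f_i(x)\ge c-\varepsilon\}$. Then $\phi_K(x)\le\varepsilon$, so $z_K$ is defined. The pieces outside $K$ lie at least $\varepsilon$ below $f$ at $x$. Hence $z_K$ is an $(M,\tau)$-direction at $x$, with $\tau>0$ independent of $x$. The subgradients of $f$ are bounded, so Theorem 1 with $J=1$ again gives a contradiction. ∎

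The next proof uses four standard facts on semialgebraic sets [3]:

- sets defined from them by first-order formulas are semialgebraic;
- a semialgebraic family of nonempty sets has a semialgebraic selection;
- a semialgebraic function of one variable is $C^1$ off a finite set;
- a positive semialgebraic function of $\varepsilon>0$ exceeds some power $\varepsilon^q$ for all small $\varepsilon$.

The finiteness assertion below is a Sard-type statement of the kind proved in [1].

**Corollary 2.** *Let $f$ be convex, coercive and semialgebraic. There is a finite set $V\subset(f^*,\infty)$, depending only on $f$, such that every infinite run has $\lim f(x_k)\in V\cup\{f^*\}$. If the limit is $f^*$, in particular if $f(x_1)$ is below all elements of $V$, then $f(x_k)-f^*=O(k^{-p})$ for some $p>0$.*

*Proof.* Let $V$ be the set of values of $f$ at nonoptimal points with $\kappa>1$. It is semialgebraic. If it were infinite, there would be a $C^1$ curve $x(t)$ on an open interval with $f(x(t))=t$ and $\kappa(x(t))>1$. For $g\in\partial f(x(t_0))$, the function $t-(g,x(t))$ has a minimum at $t_0$, so $(g,x'(t_0))=1$. This forces $\kappa(x(t_0))=1$, a contradiction. Thus $V$ is finite, and Theorem 2 gives the first claim.

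Now let $f(x_k)\to f^*$. Passing to a tail, we may assume that $f(x_1)$ is below all elements of $V$. Fix $M\in(1,\kappa_n)$ and $\nu$. Let $\tau(\varepsilon)$ be the supremum of those $\tau\le1$ for which every $x\in X$ with $f(x)\ge f^*+\varepsilon$ has an $(M,\tau)$-direction of norm at most $1/\tau$. This function is semialgebraic, and it is positive by Lemma 2 and compactness. So $\tau(\varepsilon)>\varepsilon^q$ for some $q>0$ and all small $\varepsilon$.

Apply Theorem 1 to the iterates with $f(x_k)\ge f^*+\varepsilon$, taking $\tau_j=1/Z=\varepsilon^q$. We can choose $N=O(\ln(1/\varepsilon))$. Then $1/\gamma$ and $J$, and therefore the number of these iterates, are bounded by a power of $1/\varepsilon$. ∎

**Corollary 3.** *Let $f$ have the form (2), where the $f_i$ are convex and have locally Lipschitz gradients. Let $X$ be bounded and let (4) hold. Assume that at each minimizer the active gradients are affinely independent and that $0$ is a convex combination of them with positive weights. Then every infinite run satisfies $f(x_k)-f^*=O(k^{-1}\ln^2k)$.*

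*Proof.* For $x\in X$ write $\Delta=f(x)-f^*$ and $K(x)=\{i:f_i(x)\ge f(x)-\Delta/2\}$. We claim that whenever $\Delta>0$ is small enough,

$$\operatorname{dist}\big(0,\operatorname{aff}\{f_i'(x):i\in K(x)\}\big)\ge\Delta. \tag{12}$$

Otherwise there are points $u_j$ tending to a minimizer $\bar x$, with gaps $\Delta_j>0$ and a common set $K(u_j)=K$, and weights $\lambda_i^j$ with sum $1$, such that $\psi_j=\sum_{i\in K}\lambda_i^jf_i$ satisfies $|\psi_j'(u_j)|<\Delta_j$. All pieces in $K$ are active at $\bar x$. By affine independence, the weights converge to the unique weights representing $0$ at $\bar x$. They are therefore positive for large $j$, and $\psi_j$ is convex. Then

$$f^*=\psi_j(\bar x)\ge\psi_j(u_j)-\Delta_j|u_j-\bar x|\ge f^*+\Delta_j\big(\tfrac12-|u_j-\bar x|\big),$$

which is false for large $j$.

By (12), there is $z_0$ with $|z_0|\le1/\Delta$ and $(f_i'(x),z_0)=1$ for $i\in K(x)$. Let $0<\eta\le1$ and $z=(1+\eta)z_0$. Let $L$ be a Lipschitz constant for all $f_i$ and $f_i'$ on the unit neighbourhood of $X$. If $\tau|z|\le1$, then

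$$f_i(x\pm\tau z)\le\begin{cases}f(x)\pm(1+\eta)\tau+2L\tau^2/\Delta^2,& i\in K(x),\\ f(x)-\Delta/2+2L\tau/\Delta,& i\notin K(x).\end{cases}$$

Hence $z$ is a $(1+2\eta,\,c\eta\Delta^2)$-direction at $x$, with $c>0$ independent of $x$ and $\eta$. By Theorem 2, this applies to all nonoptimal iterates in a fixed tail of the run.

To count the iterates of this tail with $\Delta\ge\varepsilon$, take $Z=2/\varepsilon$, $\eta=\nu=N^{-1/2}$ and $M=1+2\eta$. Then $\omega^2+\nu^2\le5/N$, so $\rho^N$ is bounded and $\gamma$ is of order $N^{-1/2}$. Condition c) and the inequality $5/N<\omega_n^2$ hold with some $N=O(\ln(1/\varepsilon))$. The range $h\le\Delta\le2h$ is covered by $O(N/h)$ intervals of length $\gamma c\eta h^2$. Summing over $h=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives $J=O(N/\varepsilon)$. By Theorem 1, the count is $O(\varepsilon^{-1}\ln^2(1/\varepsilon))$, which gives the stated rate. ∎

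## 4. EXAMPLE

We now show that the order of $\kappa_n-1$ is best possible. We first construct the gradients of a run, and then a function having these gradients. Let $e$ be a unit vector. For $\delta>0$, put $b_k=1$ for odd $k$ and $b_k=1+\delta$ for even $k$.

**Lemma 4.** *There is $C_0$, depending only on $\beta$ and $m_2$, with the following property. For $n\ge C_0^2$ and $\delta=C_0/\sqrt n$, there are vectors $g_k=b_ke+w_k$ with $(w_k,e)=0$ and $w_k\to0$ such that the metrics defined by $H_1=I$ and (8) satisfy*

$$(g_k,g_j)_j\le m_2|g_j|_j^2\qquad\text{for all }k>j. \tag{13}$$

*Proof.* Put

$$D=\alpha\Big(2+\frac3{m_2}\Big),\quad c=\frac{(1-\beta^2)\beta^6}{72D^2},\quad C_1=4+\frac{8\alpha^2}{c},\quad C_2=C_1+6\alpha^4,\quad C_0^2=\frac{8D^2C_2}{c}.$$

Then $\delta\le1$ and $n\ge6$. Let $\sigma=1-c\delta^2\in[1/2,1)$ and $T=n/(8D^2)$, so that $(1-\sigma)T=C_2$. Write $\Pi=I-ee^T$ and $\varepsilon_k=|e|_k$.

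*Construction.* Take $w_1\perp e$ with $|w_1|=D$, and let $A_0=\Pi/n$. Once $g_k$ and $H_k$ are known, put

$$u_k=\frac{\Pi H_kg_k}{|g_k|_k},\qquad A_k=\sigma A_{k-1}+u_ku_k^T,\qquad T_k=\operatorname{tr}(A_kW_k).$$

The subspace $\{w:(w,e)=(w,e)_k=(w,w_k)_k=0\}$ has dimension at least $n-3\ge n/2$. The number $T_k$ is the sum of the nonnegative terms $(v,A_kv)$ over any basis that is orthonormal for $(\cdot,\cdot)_k$. Hence we can choose $w_{k+1}$ in this subspace with

$$|w_{k+1}|_k=D\varepsilon_k,\qquad (w_{k+1},A_kw_{k+1})\le\frac{2T_k}{n}D^2\varepsilon_k^2. \tag{14}$$

Then $y_k=\pm\delta e+w_{k+1}-w_k\ne0$, and (8) defines $H_{k+1}$. Lemma 1 i) and the orthogonality relations give

$$\beta D\varepsilon_k\le|w_k|_k\le\alpha D\varepsilon_k,\qquad D\varepsilon_k\le\ell_k\le3\alpha D\varepsilon_k,\qquad |g_k|_k\ge(\beta D-2)\varepsilon_k=\frac{3\varepsilon_k}{m_2}. \tag{15}$$

*Decay of $\varepsilon_k$.* Let $\pi_k=(e,y_k)_k$. Since $(e,w_{k+1})_k=0$ and $(y_k,w_{k+1})_k=D^2\varepsilon_k^2\le\ell_k^2$, formula (8) gives $|(e,w_{k+1})_{k+1}|\le|\pi_k|$. Also

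$$\pi_{k+1}=\pm\delta\varepsilon_{k+1}^2-(e,w_{k+1})_{k+1}.$$

Thus $|\pi_k|+|\pi_{k+1}|\ge\delta\beta^2\varepsilon_k^2$. By (8) and (15),

$$\varepsilon_{k+2}^2=\varepsilon_k^2-(1-\beta^2)\Big(\frac{\pi_k^2}{\ell_k^2}+\frac{\pi_{k+1}^2}{\ell_{k+1}^2}\Big)\le(1-4c\delta^2)\varepsilon_k^2\le\sigma^4\varepsilon_k^2 .$$

As $\varepsilon_k$ does not increase and $\sigma\ge1/2$, we get

$$\varepsilon_k\le2\sigma^{k-j}\varepsilon_j\qquad(k\ge j). \tag{16}$$

*Bound on $T_k$.* From (8), (15), (16) and $\varepsilon_k\le\varepsilon_1=1$,

$$\varepsilon_k^2(e,W_ke)=\varepsilon_k^2+(\alpha^2-1)\delta^2\sum_{j<k}\frac{\varepsilon_k^2}{\ell_j^2}\le1+\frac{4\alpha^2\delta^2}{1-\sigma}=1+\frac{4\alpha^2}{c}.$$

We have $u_k=H_kg_k/|g_k|_k-\lambda e$ with $|\lambda|\le\varepsilon_k$. Therefore $(u_k,W_ku_k)\le C_1$.

We show by induction that $T_k\le T$. First, $T_1\le1+C_1\le C_2\le T$. Suppose that $T_j\le T$ for $j\le k$. By (14),

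$$(w_{j+1},A_jw_{j+1})\le\varepsilon_j^2/4 \tag{17}$$

for $1\le j\le k$. Each of the three numbers

$$(w_{k+1},A_kw_{k+1}),\qquad (w_k,A_{k-1}w_k),\qquad (u_k,w_k)^2$$

is at most $\alpha^2D^2\varepsilon_k^2\le\alpha^2\ell_k^2$. For the first two this follows from (17), or from the definition of $A_0$ when $k=1$. For the third it follows from $|(u_k,w_k)|\le|w_k|_k$. Since $A_ke=0$, we obtain $(y_k,A_ky_k)\le6\alpha^2\ell_k^2$. Hence

$$T_{k+1}=\sigma\Big(T_k+(\alpha^2-1)\frac{(y_k,A_ky_k)}{\ell_k^2}\Big)+(u_{k+1},W_{k+1}u_{k+1})\le\sigma T+C_2=T.$$

So (17) holds for all $j\ge1$.

*Conclusion.* We have $A_k=\sigma^k\Pi/n+\sum_{j\le k}\sigma^{k-j}u_ju_j^T$. Therefore (16) and (17) give

$$|w_{k+1}|^2\le n\sigma^{k-2},\qquad |(u_j,w_{k+1})|\le\varepsilon_j\quad(j\le k).$$

Thus $w_k\to0$. Finally, by (15), for $j\le k$,

$$(g_{k+1},g_j)_j=b_{k+1}(e,g_j)_j+(u_j,w_{k+1})|g_j|_j\le3\varepsilon_j|g_j|_j\le m_2|g_j|_j^2.\qquad∎$$

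**Theorem 3.** *Let $n\ge C_0^2$. There are strongly convex $C^1$ functions $f_1,f_2$ on $\mathbb R^n$ and an infinite run for $f=\max\{f_1,f_2\}$, with $B_1=R_\beta(g_1/|g_1|)$, such that:*

i) *exactly one piece is active at each $x_k$, and each $t_k$ is positive and satisfies (5) and (7);*

ii) *$\{x_k\}$ converges to a nonoptimal point;*

iii) *$\kappa(x)\le1+2C_0/\sqrt n$ for every nonoptimal $x\in X$.*

*Proof.* Take the sequence of Lemma 4 and a number $\eta\in(0,1)$, which will be chosen small in terms of $\delta$ alone. After deleting an even number of initial terms and renumbering, we have $|w_k|\le\eta$, and so $|g_k|\le3$, for all $k$. The initial matrix will be adjusted at the end.

*The points.* Let $\bar m=(m_1+m_2)/2$, $h=(m_1-m_2)/2$, $d_k=H_kg_k$ and $a_k=t_k|g_k|_k^2$. Choose positive $t_1,t_2,\dots$ successively, so small that $\sum_it_i|d_i|\le\eta$, $\sum_ia_i\le\eta$, and for every $j$

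$$\max\Big\{t_j^2|d_j|^2,\ \sum_{i>j}t_i|d_i|,\ \sum_{i>j}a_i\Big\}\le\frac{ha_j}{16}. \tag{18}$$

Put $x_k=\sum_{i\ge k}t_id_i$ and $\varphi_k=\bar m\sum_{i\ge k}a_i$. Define affine functions $p_k$ by

$$p_k(x)+|x|^2=\varphi_k+(g_k,x-x_k)+|x-x_k|^2 .$$

Let $j<k$. We have

$$\begin{aligned}
p_k(x_k)-p_j(x_k)&=(g_j,x_j-x_k)-(\varphi_j-\varphi_k)-|x_j-x_k|^2,\\
p_j(x_j)-p_k(x_j)&=(\varphi_j-\varphi_k)-(g_k,x_j-x_k)-|x_j-x_k|^2 .
\end{aligned}$$

On the right, drop the squares, replace $x_j-x_k$ by $t_jd_j$, and replace $\varphi_j-\varphi_k$ by $\bar ma_j$. By (18), each expression changes by at most $(4+3+1)ha_j/16=ha_j/2$. The first becomes $(1-\bar m)a_j\ge ha_j$. By (13), the second becomes at least $(\bar m-m_2)a_j=ha_j$. With $\xi_j=ha_j/8$ we therefore have

$$p_j(x_k)\le p_k(x_k)-4\xi_{\min(j,k)}\quad(j\ne k),\qquad \sum_{i>j}\xi_i\le\xi_j. \tag{19}$$

*The pieces.* Let

$$S_j(a,b)=\max\{a,b\}+\frac{\big(\max\{0,\xi_j-|a-b|\}\big)^2}{4\xi_j}.$$

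This function is convex and $C^1$, and its partial derivatives are nonnegative with sum $1$. It exceeds $\max\{a,b\}$ by at most $\xi_j$, and equals $\max\{a,b\}$ when $|a-b|\ge\xi_j$.

For $r\ge j$ with $r\equiv j\pmod 2$, define convex functions by $F_r^r=p_r$ and $F_j^r=S_j(p_j,F_{j+2}^r)$ if $j<r$. For $r'>r$ of the same parity,

$$|F_j^{r'}-F_j^r|\le|F_r^{r'}-p_r|\le\sup_{i\ge0}|p_{r+2i}-p_r|+\sum_{i\ge r}\xi_i .$$

The right side tends to zero pointwise as $r\to\infty$, because the $p_k$ converge along each parity class. So the $F_j^r$ converge to convex functions $F_j$, and

$$F_j=S_j(p_j,F_{j+2}),\qquad F_j\le\sup_{i\ge0}p_{j+2i}+\sum_{i\ge j}\xi_i . \tag{20}$$

The constant terms of the $p_k$ are bounded. The inequality in (20) therefore shows that every subgradient of $F_j$ lies in the closed convex hull of the slopes $g_k-2x_k$, $k=j,j+2,\dots$. This hull lies within distance $3\eta$ of $b_je$, and its diameter tends to zero as $j\to\infty$. By the chain rule, the equality in (20) gives $\operatorname{diam}\partial F_j(x)\le\operatorname{diam}\partial F_{j+2}(x)$. Hence every $\partial F_j(x)$ is a single point, and $F_j$ is $C^1$.

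Put $f_i=F_i+|x|^2$ for $i=1,2$. These functions are strongly convex and $C^1$, and

$$|f_i'(x)-b_ie-2x|\le3\eta\qquad\text{for all }x. \tag{21}$$

*The run.* Fix $k$ and let $v=p_k(x_k)$. By (19) and (20), both $F_{k+1}(x_k)$ and $F_{k+2}(x_k)$ are at most $v-3\xi_k$. In particular, $F_k=p_k$ near $x_k$. For $j<k$ we have $p_j(x_k)\le v-4\xi_j$ and $\xi_k\le\xi_j$. Descending induction on $j$ shows that $F_j=p_k$ near $x_k$ if $j\equiv k\pmod2$, and otherwise that

$$F_j(x_k)\le S_j(v-4\xi_j,\,v-3\xi_k)=v-3\xi_k .$$

Thus exactly one piece is active at $x_k$, with $f(x_k)=\varphi_k$ and $f'(x_k)=g_k$. Moreover, $x_{k+1}=x_k-t_kd_k$ and $f(x_k)-f(x_{k+1})=\bar m\,t_k(g_k,d_k)$. So (5) and (7) hold, and (6) follows from (13). This proves i).

We have $x_k\to0$. By continuity, $f_i(0)=0$ and $f_i'(0)=b_ie$. Hence $\partial f(0)$ is the segment $[e,(1+\delta)e]$, which does not contain $0$. This proves ii).

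*The ratio.* Where $f_1\ne f_2$, the function $f$ is differentiable, so $\kappa=1$ at such nonoptimal points. Let $x\in X$ and $f_1(x)=f_2(x)$. Integrating (21) gives

$$\big|f_i(x)-b_i(e,x)-|x|^2\big|\le3\eta|x|.$$

Hence $\delta|(e,x)|\le6\eta|x|$. Since $f(x)\le\varphi_1\le\eta$, it follows that

$$|x|^2\le\eta+(3+6/\delta)\eta|x| .$$

Choose $\eta$ so small that this inequality forces $2|x|+3\eta\le\delta/4$. By (21), every $g\in\partial f(x)$ then satisfies $1-\delta/4\le(g,e)\le1+5\delta/4$. So $\kappa(x)\le(4+5\delta)/(4-\delta)\le1+2\delta$, which is iii).

*The initial matrix.* Put $H_0=H_1+(\alpha^2-1)d_1d_1^T/(g_1,d_1)$. Then $H_0g_1=\alpha^2d_1$, so formula (8) with $y_0=g_1$ takes $H_0$ to $H_1$. The substitution $x=H_0^{1/2}\tilde x$ maps runs to runs and preserves strong convexity and properties i)–iii). It turns $H_0$ into $I$, and hence $H_1$ into $R_\beta(\tilde g_1/|\tilde g_1|)^2$, where $\tilde g_1=H_0^{1/2}g_1$. By (8), a run depends on $B_1$ only through $H_1$. We may therefore take $B_1$ as stated. ∎

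**Remark 3.** Fix $\beta,m_1,m_2$, and let $\kappa_n^{\mathrm{opt}}$ be the supremum of the numbers that can replace $\kappa_n$ in (4) with the second assertion of Theorem 2 remaining true. For $n\ge C_0^2$, Theorems 2 and 3 give

$$2(1-m_1)\sqrt{\frac{2\ln\alpha}{(\alpha^2-1)\,n}}\ \le\ \kappa_n-1\ \le\ \kappa_n^{\mathrm{opt}}-1\ \le\ \frac{2C_0}{\sqrt n}.$$

The same bounds hold if only the minimax problems and runs considered in [6] are admitted. In particular, a bound $\kappa(x)\le M$ with $M\ge1$ guarantees convergence in all dimensions at once if and only if $M=1$, which is condition (3).
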